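# Sharp Rates and Critical Growth for the AW-Convergence of Non Convex Multiple Integrals

Claude

*Autonomous unpublished manuscript*

We consider functionals $\int_\Omega f(x,Du)\,dx$ on $W_0^{1,p}(\Omega;\mathbb R^m)$, where $\Omega\subset\mathbb R^d$ is bounded, $d\ge2$, $1<p<\infty$, and $f$ is a normal integrand with $0\le f\le 1+|\xi|^q$. We determine, up to constants, the largest $\rho$-Hausdorff distance between two such functionals when the epigraphs of their integrands are within Hausdorff distance $h\le 1$, uniformly in $x$.

For $q\le p+1$ the answer is $h^{p/(2p-1)}$. In the scalar case this rate persists exactly up to $q=p+p'$, and a slower Hölder rate holds for every larger $q$.

In the vectorial case with $q>p+1$, AW-convergence can fail, even for autonomous integrands. In that range we also construct a non autonomous well-posed problem whose minimizer and value are unstable under equicoercive perturbations.

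*Keywords:* AW-convergence, well-posedness, non convex integrals, growth conditions

*2020 Mathematics Subject Classification:* 49K40, 49J45

## 1. Introduction

This paper asks how far AW-convergence can be transferred from non convex integrands to their integrals. Villa [12] proved that, on $L^p$, almost everywhere AW-convergence of nonnegative normal integrands passes to the integral functionals, provided there is a common majorant of linear growth. She also proved that a Tikhonov well-posed problem is stable under equicoercive AW-perturbations, and she proposed the first result as a tool for applying the second.

To combine the two results one has to allow faster growth, because growth of order less than $p$ is incompatible with well-posedness. From order $p$ on, however, AW-convergence of the integrands is no longer sufficient (Remark 2.4). We therefore require the $\rho$-Hausdorff distances between the integrands to be at most $h$, uniformly in $\rho$ and in $x$. On $L^p$ a measurable selection then gives an estimate of order $h$, whatever the growth. For integrals of the gradient this argument breaks down, since the selected field need not be a gradient.

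Let $\omega(h)$ be the largest $\rho$-Hausdorff distance that can occur on $W_0^{1,p}(\Omega;\mathbb R^m)$, in dimension $d\ge2$, for such integrands lying between $0$ and $1+|\xi|^q$. We prove that, for $1<p<\infty$, $0\le q<\infty$ and $0<h\le1$,

$$
\omega(h)\asymp
\begin{cases}
h^{\frac{p}{2p-1}} & \text{if } q\le p+1,\ \text{ or if } m=1 \text{ and } q\le p+p',\\[3pt]
h^{\frac{q-p}{p(q-p-1)+1}} & \text{if } m=1 \text{ and } q>p+p',\\[3pt]
1 & \text{if } m\ge2 \text{ and } q>p+1 .
\end{cases}
$$

The threshold $p+1$ has a simple meaning: displacing a gradient of size $R$ by $h$ costs about $hR^{q-1}$, and only $R^p$ is known to be summable. In the scalar case this cost can be avoided by flattening the function along many thin layers.

Convergence of integral functionals has mostly been studied in other topologies. Mosco convergence of convex integrals on $L^p$ goes back to [8], and criteria for variational convergence of non convex integrals are given in [5]. Stability of $\Gamma$-limits in $L^p$ under standard growth is proved in [7]. Recently Tölle [11] obtained Mosco convergence in $L^1$ and $L^2$ for convex energies with $(p,q)$-growth, assuming that Lipschitz maps are dense in energy. Our estimates need neither convexity nor such a density, they hold in the Sobolev norm, and they are uniform on bounded sets. They assume a different, uniform, closeness of the integrands, so they do not contain these results or the theorem of [12]. To our knowledge, the sharp rates and the two thresholds are new.

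In Section 3 we prove the first two lines of the formula. The oscillations and the iteration used there come from Alberti's Lusin type theorem for gradients [1], whose $L^p$ bound is the source of the exponent $p/(2p-1)$. The additional difficulty is that $|Du|^q$ need not be summable on the exceptional set.

In Section 4 we prove the third line, and we deduce that well-posed problems in this class are all stable exactly when $m=1$ or $q\le p+1$.

## 2. Definitions and preliminaries

Let $Z$ be a normed space, and give $Z\times\mathbb R$ the norm $\max\{\|z\|,|\alpha|\}$. For $A,B\subset Z\times\mathbb R$, let $A_\rho$ be the part of $A$ in the closed ball of radius $\rho$ about the origin, and let $e(A,B)=\sup_{a\in A}\operatorname{dist}(a,B)$.

**Definition 2.1** (see [3]). The $\rho$-Hausdorff distance between two functions on $Z$ is
$$\operatorname{haus}_\rho(F,G):=\max\{e((\operatorname{epi}F)_\rho,\operatorname{epi}G),\ e((\operatorname{epi}G)_\rho,\operatorname{epi}F)\}.$$
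We write $F=\tau_{aw}-\lim F_n$ if $\operatorname{haus}_\rho(F,F_n)\to0$ for all sufficiently large $\rho$.

A function is *well-posed* if it has a minimizer which is the limit of all its minimizing sequences. A sequence $z_n$ is *asymptotically minimizing* if $F_n(z_n)-\inf F_n\to0$. The functions $F_n$ are *equicoercive* if $\inf_nF_n(z)\to+\infty$ as $\|z\|\to\infty$. The next statement collects Lemma 3.2, Theorem 3.5 and Proposition 3.7 of [12].

**Theorem 2.2 (Villa).** *Let $F,F_n$ be nonnegative, proper and lower semicontinuous on a Banach space. Suppose that $F$ is well-posed, the $F_n$ are equicoercive, and $F=\tau_{aw}-\lim F_n$. Then $\inf F_n\to\inf F$, and every asymptotically minimizing sequence converges to the minimizer of $F$.*

From now on $\Omega\subset\mathbb R^d$ is a nonempty bounded open set, and
$$d\ge2,\qquad m\ge1,\qquad 1<p<\infty,\qquad p'=\frac p{p-1},\qquad 0\le q<\infty,\qquad \rho>0 .$$
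The space $\mathbb M$ of $m\times d$ matrices has the Euclidean norm, and $\Phi(\xi):=1+|\xi|^q$. We put $X:=W_0^{1,p}(\Omega;\mathbb R^m)$, with $\|u\|:=\|Du\|_{L^p}$. For an open set $O$ we write $\Delta_O(x):=\operatorname{dist}(x,\mathbb R^d\setminus O)$. Unless otherwise stated, positive constants $c,C$ depend only on $\Omega,m,p,q,\rho$.

Let $\mathcal I_q$ be the class of normal integrands $f$ on $\Omega\times\mathbb M$ (see [9]) with $0\le f(x,\xi)\le\Phi(\xi)$. We call $f$ *autonomous* if it does not depend on $x$. The corresponding capital letter denotes the functional
$$F(u):=\int_\Omega f(x,Du)\,dx,\qquad u\in X .$$
It is lower semicontinuous by Fatou's lemma, and $F(0)\le2|\Omega|$.

**Definition 2.3.** For $f,g\in\mathcal I_q$ and $h>0$ we set
$$H(f,g):=\operatorname*{ess\,sup}_{x\in\Omega}\ \sup_{r>0}\ \operatorname{haus}_r(f(x,\cdot),g(x,\cdot)),$$
$$\omega(h):=\sup\{\operatorname{haus}_\rho(F,G):\ f,g\in\mathcal I_q,\ H(f,g)\le h\}.$$

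The function $\omega$ is nondecreasing and bounded by $\max\{\rho,2|\Omega|\}$. In our examples $\operatorname{epi}f(x,\cdot)$ is a union of sets, and $\operatorname{epi}g(x,\cdot)$ is obtained by translating each of them by at most $h$. This gives $H(f,g)\le h$.

**Remark 2.4.** For large $n$, a cone over a small ball gives $z_n\in X$ with $\|z_n\|=1$ and $|Dz_n|\in\{0,2n\}$.

If $q<p$ and $u$ minimizes $F$, Hölder's inequality shows that $u+z_n$ is a minimizing sequence. So no $f\in\mathcal I_q$ gives a well-posed functional.

If $q\ge p$, the integrands $f_n(\xi)=|\xi|^p1_{\{|\xi|>n\}}$ belong to $\mathcal I_q$ and AW-converge to $0$. But $1\le2\|z_n-v\|+F_n(v)^{1/p}$ for all $v\in X$, so $F_n$ does not AW-converge to $0$.

Both arguments also work in $L^p(\Omega)$.

**Lemma 2.5.** *If $H(f,g)\le h$ and $V:\Omega\to\mathbb M$ is measurable, there is a measurable $w$ with $|w|\le h$ and $g(x,V+w)\le f(x,V)+h$ almost everywhere.*

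**Proof.** For almost every $x$ the admissible values of $w(x)$ form a closed set. This set is nonempty, because distances to $\operatorname{epi}g(x,\cdot)$ are attained. The resulting multifunction is measurable, so it has a measurable selection [9]. □

For functionals on $L^p(\Omega;\mathbb M)$ this lemma already gives an estimate of order $h$.

In Section 4 we shall use the two results below; see [2] for the first and [6, Proposition A.1] for the second. In both, $A$ is a bounded connected open set with smooth boundary.

**Theorem 2.6 (Nečas inequality).** *If $1<q<\infty$ and $\chi\in L^q(A)$ has mean value $\bar\chi$, then $\|\chi-\bar\chi\|_{L^q}\le C(A,q)\|D\chi\|_{W^{-1,q}}$.*

**Theorem 2.7 (Lipschitz truncation).** *For $V\in W^{1,1}(A;\mathbb R^m)$ and $\lambda>0$ there is a Lipschitz map $Y$ such that, with $C=C(A,m)$,*
$$|DY|\le C\lambda,\qquad |\{Y\ne V\}|\le\frac C\lambda\int_{\{|DV|>\lambda\}}|DV|\,dx .$$

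## 3. Sharp estimates for the ρ-Hausdorff distance

The aim of this section is to show that $\omega(h)\asymp h^{1/\kappa}$ when $m=1$ or $q\le p+1$, where
$$
\kappa:=\begin{cases}2-\dfrac1p&\text{if } q\le p+p',\\[6pt] p-\dfrac{p-1}{q-p}&\text{if } q>p+p'.\end{cases}\tag{1}
$$
For $q\ge p+1$, $\kappa$ is the larger of these two numbers.

In the next three lemmas, $o(1)$ denotes a sequence of functions which is *bounded in $L^\infty$ and tends to $0$ in measure*. Its bound may depend on everything except $n$. Thus $\int\psi\,|o(1)|^s\to0$ for all $\psi\in L^1$ and $s>0$.

For $\epsilon\in(0,1]$, let $s_\epsilon$ be the continuous $1$-periodic function with $s_\epsilon(0)=0$ and with slope $\epsilon-1$ on $(0,\epsilon)$ and $\epsilon$ on $(\epsilon,1)$. Its values lie in $[-1,0]$. Given $N\ge1$, $t\in[0,1]$ and a measurable function $a$, put
$$E(a):=\{x\in\Omega:\ Na(x)+t\in[0,\epsilon)+\mathbb Z\}.$$
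If $a\in W^{1,p}(\Omega)$, the chain rule gives
$$D\big(N^{-1}s_\epsilon(Na+t)\big)=(\epsilon-1_{E(a)})\,Da .\tag{2}$$
For any measurable $a$ and any $\psi\in L^1$, Fubini's theorem gives
$$\int_0^1\int_{E(a)}\psi\,dx\,dt=\epsilon\int_\Omega\psi\,dx .\tag{3}$$

The first lemma is a weighted form of the basic step in [1].

**Lemma 3.1.** *Let $w\in L^\infty(\Omega;\mathbb M)$, $\epsilon\in(0,1]$ and $0\le\psi\in L^1$. There are $z_n\in X$, measurable sets $E_n$ and fields $b_n$ such that*
$$Dz_n=w+b_n+o(1),\qquad |b_n|\le1_{E_n}\frac{|w|}\epsilon,\qquad\int_{E_n}\psi\le d\,\epsilon\int_\Omega\psi .$$

**Proof.** Take $w^n\in C_c^\infty(\Omega;\mathbb M)$ with $w^n=w+o(1)$, and call its columns $w^n_i$. Set
$$z_n:=\frac1{\epsilon N}\sum_{i=1}^ds_\epsilon(Nx_i+t)\,w_i^n,\qquad E_n:=\bigcup_{i=1}^dE(x_i).$$
Choose $N=N(n)$ so large that the terms of $Dz_n$ containing $Dw^n$ are bounded by $1/n$. Then use (3) to choose $t$ so that the integral bound holds. By (2) we can take for $b_n$ the matrix with columns $-1_{E(x_i)}w_i/\epsilon$. □

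In the scalar case there is a second construction, which removes the original gradient altogether on the exceptional set.

**Lemma 3.2.** *Let $m=1$, $v\in X$, $w\in L^\infty(\Omega;\mathbb R^d)$, $\eta\in(0,1]$ and $0\le\psi\in L^1$. There are $v_n\in X$ and measurable sets $E_n$ such that*
$$Dv_n=Dv+w-1_{E_n}\Big(Dv+\frac w\eta\Big)+o(1),\qquad\limsup_n\int_{E_n}\psi\le\eta\int_\Omega\psi .$$

**Proof.** Take step functions $w^n=\sum_j\xi_j1_{Q_j}=w+o(1)$. Here, for each $n$, the $Q_j$ are finitely many disjoint open cubes with closures in $\Omega$. We use (2) and (3) with $\epsilon=\eta$. For $\xi\in\mathbb R^d$ define
$$a_\xi:=v+\frac{\xi\cdot x}\eta,\qquad V_\xi:=(1-\eta)v+\frac{s_\eta(Na_\xi+t)-s_\eta(t)}N .$$
Then $|V_\xi-V_0|\le1/N$, and
$$DV_\xi=Dv+\xi-1_{E(a_\xi)}\Big(Dv+\frac\xi\eta\Big).$$
Moreover $V_0\in X$, since $V_0$ is a Lipschitz function of $v$ vanishing at $0$. Hence
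$$v_n:=V_0+\sum_j\max\big\{-\Delta_{Q_j},\ \min\{V_{\xi_j}-V_0,\ \Delta_{Q_j}\}\big\}$$
belongs to $X$. Let $E_n$ coincide with $E(a_{\xi_j})$ on $\{x\in Q_j:v_n=V_{\xi_j}\}$, and with $E(a_0)$ on the rest of $\Omega$.

Choose $N$ so that $T_n:=\bigcup_j\{0<\Delta_{Q_j}\le1/N\}$ has measure at most $1/n$. Almost everywhere outside $T_n$ we have
$$Dv_n=Dv+w^n-1_{E_n}(Dv+w^n/\eta).$$
In $T_n\cap Q_j$, the gradient $Dv_n$ equals $DV_{\xi_j}$ where $v_n=V_{\xi_j}$, and $DV_0\pm D\Delta_{Q_j}$ elsewhere. There the same formula holds with an error at most $1+\|w^n\|_\infty/\eta$. This proves the first assertion.

Outside $T_n$, the set $E_n$ coincides with $E(v+w^n\cdot x/\eta)$. By (3) we can choose $t$ so that $\int_{E_n}\psi\le\eta\int_\Omega\psi+\int_{T_n}\psi$. □

We now use the first construction where the gradient is moderate and, if $m=1$, the second one where it is large.

**Lemma 3.3.** *Suppose $q\ge p+1$, with equality if $m\ge2$. Let $\delta\in(0,1]$, $v\in X$, $w\in L^\infty(\Omega;\mathbb M)$ and $\Lambda$ satisfy*
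$$\int_\Omega(1+|Dv|)^p\le\Lambda,\qquad\int_\Omega(1+|Dv|)^p|w|^q\le\Lambda\delta^{\kappa q}.\tag{4}$$
*For every $\gamma>0$ there are $\tilde v\in X$, $\tilde w\in L^\infty(\Omega;\mathbb M)$ and a measurable set $E$ such that, with $C_0=C_0(d,p,q)$:*

(i) *$D\tilde v+\tilde w=Dv+w$ on $\Omega\setminus E$;*

(ii) *$\int_E\Phi(D\tilde v+\tilde w)\le C_0\Lambda\delta$;*

(iii) *$\|\tilde v-v\|\le C_0\Lambda^{1/p}\delta$;*

(iv) *$\int_\Omega(1+|D\tilde v|)^p|\tilde w|^q\le\gamma$.*

**Proof.** Put $h:=\delta^\kappa$ and define the functions
$$R:=1+\lfloor|Dv|\rfloor,\qquad\epsilon:=\delta R^{p-q},\qquad\alpha:=\max\{1,|w|/h\},\qquad\Psi:=R^p\alpha^q .$$
By (4), $\int\Psi\le2\Lambda$.

If $m=1$, set $L:=\delta^{-(p-1)/(q-p)}$. If $m\ge2$, choose $L\ge1$ so large that
$$\int_{\{R>L\}}(1+|Dv|)^p|w|^q<\gamma .$$
In both cases
$$h\le\epsilon R\quad\text{and}\quad h\le\delta\epsilon^{1/p'}R\qquad\text{on }\{R\le L\}.\tag{5}$$
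Indeed, if $q=p+1$ the right-hand sides are $\delta$ and $\delta^{2-1/p}R^{1/p}$. If $m=1$ they are monotone in $R$, so it suffices to check the endpoints. At $R=1$ they equal $\delta$ and $\delta^{2-1/p}$. At $R=L$ both equal $\delta^pL$, which is at least $h$ by (1).

Write $w':=w1_{\{R\le L\}}$ and $w'':=w-w'$.

*Correction of $w'$.* For each integer $1\le k\le L$, apply Lemma 3.1 to $w1_{\{R=k\}}$, with parameter $\delta k^{p-q}$ and weight $\Psi1_{\{R=k\}}$. Intersect the exceptional set with $\{R=k\}$, and sum over $k$. We obtain $z_n\in X$ and $E_n'\subset\{R\le L\}$ with
$$Dz_n=w'+b_n+o(1),\qquad|b_n|\le1_{E_n'}\frac{\alpha h}\epsilon,\qquad\int_{E_n'}\frac\Psi\epsilon\le2d\Lambda .\tag{6}$$
By (5), $|b_n|\le\alpha R$ and $|b_n|^p\le1_{E_n'}\delta^p\Psi/\epsilon$. Hence $\int|b_n|^p\le2d\Lambda\delta^p$.

*Correction of $w''$.* If $m\ge2$, put $v_n:=v$, $c_n:=0$ and $E_n'':=\emptyset$. If $m=1$, apply Lemma 3.2 to $v$ and $w''$, with $\eta=\delta^p$ and weight $\Psi$. For large $n$ this gives
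$$Dv_n=Dv+w''+c_n+o(1),\qquad c_n=-1_{E_n''}(Dv+\delta^{-p}w''),\qquad\int_{E_n''}\Psi\le3\Lambda\delta^p .\tag{7}$$
Since $h\le\delta^pL$, we have $\delta^{-p}|w''|\le\alpha L1_{\{R>L\}}$. Hence $|c_n|\le2\alpha R1_{E''_n}$ and $\int|c_n|^p\le C\Lambda\delta^p$.

*Conclusion.* Set
$$\tilde v_n:=v_n+z_n,\qquad W_n:=Dv+w+b_n+c_n,\qquad\tilde w_n:=W_n-D\tilde v_n,\qquad E_n:=E_n'\cup E_n''.$$
Property (i) is clear. Property (iii) holds for large $n$, by the bounds on $b_n$ and $c_n$ and by $\int|w|^p\le2\Lambda h^p$.

On $E_n'$ we have $|W_n|\le5\alpha R$, so
$$\Phi(W_n)\le C(\alpha R)^q=C\delta\Psi/\epsilon .$$
On $E_n''\setminus E_n'$ we have $W_n=w-\delta^{-p}w''$. Thus $|W_n|\le\alpha\min\{R,L\}$ there, and
$$\Phi(W_n)\le2\alpha^qR^pL^{q-p}=2\delta^{1-p}\Psi .$$
Now (ii) follows from (6) and (7).

Finally, $|D\tilde v_n|-|Dv|$ is bounded above uniformly in $n$. If $m=1$, then $\tilde w_n=o(1)$, and the integral in (iv) tends to $0$. If $m\ge2$, then $\tilde w_n=w''+o(1)$, and $D\tilde v_n=Dv+o(1)$ on $\{R>L\}$. The integral then tends to $\int_{\{R>L\}}(1+|Dv|)^p|w|^q<\gamma$. So any sufficiently large $n$ will do. □

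We can now state the main result of the section.

**Theorem 3.4.** *Let $\kappa$ be given by (1), and let $0<h\le1$.*

1. *If $m=1$ or $q\le p+1$, then $\omega(h)\le Ch^{1/\kappa}$.*
2. *For all $m$ and $q$ we have $\omega(h)\ge ch^{1/\kappa}$, even if only continuous autonomous integrands are allowed in the definition of $\omega$.*

**Proof.** 1. Put $\bar q:=\max\{q,p+1\}$. This exponent gives the same $\kappa$ as $q$, and $\Phi\le2(1+|\xi|^{\bar q})$. We use Lemma 3.3 with $\bar q$.

Let $H(f,g)\le h$ and $\|u\|\le\rho$. Put $v_0:=u$, and let $w_0$ be given by Lemma 2.5 with $V=Du$. Define
$$\delta_k:=2^{-k}h^{1/\kappa},\qquad\Lambda_0:=(|\Omega|^{1/p}+\rho)^p,\qquad\Lambda_{k+1}:=\Lambda_k(1+C_0\delta_k)^p .$$
Then $\sup_k\Lambda_k\le C$, and (4) holds for $k=0$.

If (4) holds for $(v_k,w_k,\Lambda_k,\delta_k)$, apply Lemma 3.3 with $\gamma=\Lambda_{k+1}\delta_{k+1}^{\kappa\bar q}$ to obtain $(v_{k+1},w_{k+1})$. By (iii) and (iv), condition (4) holds for $k+1$. By (i) and (ii),
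$$\int_\Omega g(x,Dv_{k+1}+w_{k+1})\le\int_\Omega g(x,Dv_k+w_k)+C\delta_k .$$
The sequence $v_k$ converges in $X$ to some $v$, and $w_k\to0$ in $L^{\bar q}$. Fatou's lemma, applied along an almost everywhere convergent subsequence, gives
$$\|v-u\|\le Ch^{1/\kappa},\qquad G(v)\le F(u)+h|\Omega|+Ch^{1/\kappa}.$$
The roles of $f$ and $g$ can be exchanged, so $\operatorname{haus}_\rho(F,G)\le Ch^{1/\kappa}$.

2\. Here $\omega$ denotes the modulus restricted to continuous autonomous integrands. We may assume $h\le1/4$ and $\omega(h)<1$. Fix $\delta\in(\omega(h),1]$.

Write $(s,t)$ for the matrix whose first row is $(s,t,0,\dots,0)$ and whose other rows vanish. For $R,k\ge1$ let
$$K:=\{0,(\pm R,0),(\pm2R,0)\},\qquad K':=\{0,(\pm R,h),(\pm2R,-h)\},$$
$$f:=\min\{\Phi,\ k\operatorname{dist}(\cdot,K)\},\qquad g:=\min\{\Phi,\ k\operatorname{dist}(\cdot,K')\}.$$
Then $H(f,g)\le h$, so $\operatorname{haus}_\rho(F,G)<\delta$.

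Fix $a_0>0$ such that
$$\Omega\text{ contains a closed cube of measure }a_0,\qquad5a_0^{1/p}\le\rho,\tag{8}$$
and take an open subcube $Q$ with $|Q|=a_0R^{-p}$. Let $\phi$ be continuous and $4$-periodic, with $\phi(0)=0$ and slopes $1,-1,2,-2$ on the four unit intervals of $(0,4)$. Let $\chi=1$ where $|\phi'|=1$ and $\chi=-1$ where $|\phi'|=2$. Put $\chi_N(x):=\chi(Nx_1)$ and
$$u_N:=R\min\{\phi(Nx_1)/N,\ \Delta_Q\}\,e_1 .$$
We have $\|u_N\|\le\rho$, and $Du_N\in K$ outside $\{0<\Delta_Q\le2/N\}$. Hence $F(u_N)\to0$. For large $N$ there is therefore $z_N\in X$ with
$$\|z_N\|\le\delta,\qquad G(u_N+z_N)\le\delta .$$

Choose $\theta\in C_c^\infty(Q)$ with $0\le\theta\le1$ and $\int\theta\ge|Q|/2$, and let $S$ be its support. For large $N$ we have $Du_N=(R\phi'(Nx_1),0)$ on $S$. Let $E$ be the subset of $S$ where $|Dz_N|\ge R/4$, or where $g$ and $\Phi$ agree at $Du_N+Dz_N$. Since $|Du_N|\ge R$ on $S$,
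$$|E|\le C(\delta^pR^{-p}+\delta R^{-q})=CR^{-p}\mu,\qquad\text{where }\mu:=\delta^p+\delta R^{p-q}.$$
On $S\setminus E$, the point of $K'$ nearest to $Du_N+Dz_N$ is $Du_N+(0,h\chi_N)$. Let $z_N^1$ be the first component of $z_N$. Using Hölder's inequality on $E$, we get
$$\int_S|\partial_2z_N^1-h\chi_N|\le\frac\delta k+h|E|+\delta|E|^{1/p'}.\tag{9}$$

On the other hand,
$$\int\theta\chi_N\,\partial_2z_N^1=-\int\chi_Nz_N^1\,\partial_2\theta\to0,$$
because $z_N$ is relatively compact in $L^1$ and $\chi_N\to0$ weakly\* in $L^\infty$. Thus the lower limit of the left-hand side of (9) is at least $h|Q|/2$. Letting $N\to\infty$ and then $k\to\infty$, we obtain
$$h\le C\big(h\mu+\delta R\mu^{1/p'}\big)\qquad\text{for every }R\ge1 .$$

If $q\le p+p'$, take $R=1$, so that $\mu\le2\delta$. Otherwise take $R=\delta^{-(p-1)/(q-p)}$, so that $\mu=2\delta^p$. In both cases $h\le C(h\delta+\delta^\kappa)$, which forces $\delta\ge ch^{1/\kappa}$. Finally let $\delta$ decrease to $\omega(h)$. □

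## 4. Instability in the vectorial case

It remains to study $m\ge2$ and $q>p+1$. Here Lemma 3.2 has no counterpart, because a gradient of rank two cannot be switched off at small cost. The following lemma makes this precise. It is a quantitative variant of the two-gradient rigidity of Ball and James [4].

**Lemma 4.1.** *Let $A$ be a bounded connected open set with smooth boundary, and let $1<q<\infty$. Let $U$ be a smooth $\mathbb R^m$-valued map near $\bar A$, with $\operatorname{rank}DU\ge2$ on $\bar A$. Then, for all $V\in W^{1,1}(A;\mathbb R^m)$ and all measurable $B\subset A$,*
$$\min\{|B|,|A\setminus B|\}\le C(A,U,q)\int_A|DV-1_BDU|^q .$$

**Proof.** Put $\chi:=1_B$ and $Z:=DV-\chi DU$. We may assume $Z\in L^q$. The columns of $Z$ satisfy, in the sense of distributions,
$$\partial_jZ_i-\partial_iZ_j=\partial_i\chi\,\partial_jU-\partial_j\chi\,\partial_iU .$$
The linear map $\zeta\mapsto(\zeta_i\partial_jU(x)-\zeta_j\partial_iU(x))_{i,j}$ is injective, since all the rows of $DU(x)$ would be parallel to a nonzero element of its kernel. So it has a left inverse depending smoothly on $x\in\bar A$. Consequently $\|D\chi\|_{W^{-1,q}}\le C\|Z\|_{L^q}$.

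Now apply Theorem 2.6, and note that $|\chi-\bar\chi|\ge1/2$ on $B$ or on $A\setminus B$. □

Our first example concerns well-posedness. As in examples of the Lavrentiev phenomenon (see [13]), the minimizer has a singularity which is expensive to remove. In the perturbed problems it is also impossible to keep.

**Example 4.2.** *Let $m\ge2$ and $q>p+1$. There are integrands $f_h\in\mathcal I_q$, $0\le h\le1$, each the minimum of two Carathéodory integrands convex in $\xi$, such that $H(f_h,f_0)\le h$ and:*

1. *the family $F_h$ is equicoercive, and $F_0$ is well-posed, with a minimizer $u$ and value $0$;*
2. *for every $M\ge1$ there is $r>0$ such that $F_h(v)>M$ whenever $\|v-u\|\le r$ and $0<h\le1$;*
3. *$\liminf_{h\to0^+}\inf F_h>0$.*

**Proof.** We may suppose $0\in\Omega$. Since $q-1>p$, we can choose $\beta\ne1$ with
$$\beta p<d<\beta(q-1).$$
Let $P$ be the matrix of $x\mapsto(x_1,x_2,0,\dots,0)\in\mathbb R^m$, and let $U(x):=|x|^{-\beta}Px$. The gradient
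$$DU(x)=|x|^{-\beta}P\Big(I-\beta\frac{x\otimes x}{|x|^2}\Big)$$
has rank two for $x\ne0$. Put $u:=\zeta U\in X$, where $\zeta\in C_c^\infty(\Omega)$ equals $1$ near $0$. The constants below may depend on $\beta$ and $\zeta$.

Let $\Sigma(x)$ be the matrix with first row $(-x_2,x_1,0,\dots,0)/|x|$ and other rows zero. Define $W_h:=Du+h\Sigma$ and
$$f_h(x,\xi):=\min\Big\{\Phi(\xi),\ |x|^{-\beta(q-1)}|\xi-W_h(x)|+|\xi-W_h(x)|^q\Big\}.$$
Then $H(f_h,f_0)\le h$ and $F_0(u)=0$.

Given $v\in X$, put
$$E:=\{x:f_h(x,Dv)=\Phi(Dv)\},\qquad Z:=Dv-1_{\Omega\setminus E}Du .$$
We have $|E|\le F_h(v)$ and $|Z|\le f_h(x,Dv)^{1/q}+h$. Since $Dv-Du=Z-1_EDu$,
$$\|v-u\|\le C\big(F_h(v)^{1/q}+h\big)+\|Du\|_{L^p(E)}.\tag{10}$$
This proves 1.

To prove 2, suppose $F_h(v)\le M$, so that $\int|Z|^q\le CM$. Let
$$T_k:=\{2^{-k-1}<|x|<2^{-k+1}\},\qquad R_k:=2^{k\beta}.$$
For large $k$ we have $u=U$ and $cR_k\le|Du|\le CR_k$ on $T_k$. By the choice of $\beta$,
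$$R_k^{q-1}|T_k|\to\infty .\tag{11}$$
Since $U$ is homogeneous, Lemma 4.1 on $T_0$ and a change of scale give
$$\min\{|T_k\cap E|,\ |T_k\setminus E|\}\le\mu_k:=CMR_k^{-q}.\tag{12}$$

Call $k$ *good* if $|T_k\cap E|\le\mu_k$. By (11), there is $k_0=k_0(M)$ such that $2\mu_k<|T_k\cap T_{k+1}|$ for all $k\ge k_0$. If such a $k$ is good, so is $k+1$. Otherwise (12) would give $|T_k\cap T_{k+1}|\le\mu_k+\mu_{k+1}$.

Suppose that $k_0$ is not good. Then $|T_{k_0}\cap E|\ge|T_{k_0}|/2$. Averaging $|Du|\le|Dv|+|Dv-Du|$ over $T_{k_0}\cap E$, we find
$$cR_{k_0}\le\Big(\frac{2M}{|T_{k_0}|}\Big)^{1/q}+\Big(\frac2{|T_{k_0}|}\Big)^{1/p}\|v-u\| .$$
By (11), we may take $k_0(M)$ so large that the first term on the right is at most $cR_{k_0}/2$. The inequality then fails if $\|v-u\|\le r$, for some $r>0$ which depends on $M$ but not on $h$ or $v$.

Thus, if $\|v-u\|\le r$, all $k\ge k_0$ are good. Treating $T_k\setminus E$ and $T_k\cap E$ separately, we obtain
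$$\int_{T_k}|Dv-W_h|\le CMR_k^{1-q}+M^{1/q}\mu_k^{1-1/q}+CR_k\mu_k\le CMR_k^{1-q}.\tag{13}$$

For smooth $z$ we have $\Sigma:Dz=|x|^{-1}\partial_\vartheta z^1$, where $\vartheta$ is the polar angle in the $(x_1,x_2)$-plane. Hence $\int_{T_k}\Sigma:Dz=0$, and by density this holds for every $z\in X$. Taking $z=v-u$ and using (13), we get
$$\frac{2h}d|T_k|=h\int_{T_k}|\Sigma|^2=\int_{T_k}\Sigma:(W_h-Dv)\le CMR_k^{1-q}.$$
For $h>0$ this contradicts (11). So 2 holds.

Finally, if $h_n\to0^+$ and $F_{h_n}(v_n)\to0$, then $v_n\to u$ by (10), which contradicts 2. This proves 3. □

The next example shows that AW-convergence fails even without dependence on $x$. We use the weak continuity of the determinant in the manner of Šverák [10].

**Example 4.3.** *Let $m\ge2$ and $q>p+1$. There are autonomous $f,f_n\in\mathcal I_q$ such that $H(f_n,f)\to0$ and $\liminf_n\operatorname{haus}_\rho(F,F_n)>0$ for every $\rho>0$.*

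**Proof.** Write $[s,t]$ for the matrix with $\xi_{11}=s$, $\xi_{22}=t$ and all other entries zero. Put $\det\xi:=\xi_{11}\xi_{22}-\xi_{12}\xi_{21}$, and let
$$A_1=[2,1],\qquad A_2=[4,1],\qquad A_3=[-3,1],\qquad A_4=[0,-1].$$
Choose
$$R_1=1,\qquad R_{n+1}\ge\max\{100R_n,\ R_n^{(q-1)/(p-1)}\},\qquad h_n:=R_n^{-(q-p-1)/2}.$$
Let $K:=\{0\}\cup\{R_jA_i:j\ge1,\ 1\le i\le4\}$. Let $K_n$ be obtained from $K$ by replacing the single point $R_nA_2$ with $R_nA_2+[0,h_n]$. These sets are closed, so
$$f:=\Phi\,1_{\mathbb M\setminus K},\qquad f_n:=\Phi\,1_{\mathbb M\setminus K_n}$$
belong to $\mathcal I_q$. Moreover $H(f_n,f)\le h_n\to0$.

Fix $\rho$, and suppose $\operatorname{haus}_\rho(F,F_n)<\delta/2$, where $0<\delta\le\min\{1,\rho\}$. We shall reach a contradiction for a small fixed $\delta$ and all large $n$. Write $R:=R_n$. The constants below do not depend on $n$, $N$ or $\delta$.

*Test functions.* Let $\sigma(t):=\operatorname{dist}(t,2\mathbb Z)$. For a bounded open set $O$ and $i=1,2$, put
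$$\ell_{O,i,N}:=\min\{\sigma(Nx_i)/N,\ \Delta_O\}\,e_i .$$
This map is $1$-Lipschitz and vanishes outside $O$. Its gradient equals $\pm e_i\otimes e_i$ on open sets $O^\pm_{i,N}\subset O$, whose indicator functions tend weakly\* to $\frac121_O$ as $N\to\infty$.

Take a cube $Q$ with $|Q|=a_0R^{-p}$, as in (8), and set
$$O:=Q^+_{2,N_1},\qquad S:=O^+_{1,N_2},\qquad U_N:=\ell_{Q,2,N_1}+3\ell_{O,1,N_2}+\ell_{S,1,N}.$$
Then $|DU_N|\le5$, and so $\|RU_N\|\le\rho$. The gradient $DU_N$ equals $A_4,A_3,A_1,A_2$ on $Q^-_{2,N_1}$, $O^-_{1,N_2}$, $S^-_{1,N}$, $S^+_{1,N}$ respectively. Fix $N_1$ and then $N_2$ so large that $|S|\ge|Q|/5$ and $F(RU_N)\le\delta/2$ for all large $N$. By our assumption there are $V_N\in X$ with
$$\|V_N-U_N\|\le\delta/R,\qquad F_n(RV_N)\le\delta .\tag{14}$$

*Truncation.* Put $t:=h_n/R\le1$. Partition $\mathbb M$ into
$$P_1=\{A_1\},\quad P_2=\{[4,1+t]\},\quad P_3=\{A_3\},\quad P_4=\{A_4\}\cup\{|\xi|\le1/10\},$$
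and the remainder $P_5$. If $\xi\in P_5$, then $|\xi|>1/10$, and either $R\xi\notin K_n$ or $|\xi|\ge R_{n+1}/R$. Therefore, by (14),
$$\int_{\{DV_N\in P_5\}}|DV_N|\le CR^{-q}+\Big(\frac R{R_{n+1}}\Big)^{p-1}\|V_N\|^p\le CR^{-q}.\tag{15}$$

Note that $P_5\supset\{|\xi|>5\}$. Extend $V_N$ by zero to a ball containing $\Omega$, and apply Theorem 2.7 with $\lambda=5$. We obtain maps $Y_N$ with $|DY_N|\le C$, such that $DY_N=DV_N$ outside a set of measure at most $CR^{-q}$. Along a subsequence, $DY_N\to DY$ and $1_{P_i}(DY_N)\to\lambda_i$ weakly\* in $L^\infty$, with $\sum_i\lambda_i=1$.

For $i=1,2$, the matrix $A_i$ has distance at least $1$ from every $P_j$ with $j\le4$, $j\ne i$. By (14) and (15), the set where $DU_N=A_i$ and $DY_N\notin P_i$ thus has measure at most $\delta^pR^{-p}+CR^{-q}$. In the limit,
$$\int_S\lambda_5\le CR^{-q},\qquad\int_S\sum_{i=1}^2\Big(\frac12-\lambda_i\Big)^+\le C(\delta^p+R^{p-q})|S| .\tag{16}$$

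*The determinant.* For $\xi\in P_i$ and $\xi'\in P_j$, both of norm at most $C$, direct computation gives $\det(\xi-\xi')\ge a_{ij}$. Here $a_{ij}=a_{ji}$,
$$a_{12}=2t,\qquad a_{ij}=0\ \text{ for the other }i,j\le3,\qquad a_{14}=a_{24}=1,$$
and all the remaining entries equal a constant $-C_1$.

Since $\det DY_N\to\det DY$ weakly\*, the function $\det(DY_N-DY_{N'})$ tends weakly\* to $0$ when first $N'\to\infty$ and then $N\to\infty$. The same iterated limit of $1_{P_i}(DY_N)1_{P_j}(DY_{N'})$ is $\lambda_i\lambda_j$. Hence $\sum a_{ij}\lambda_i\lambda_j\le0$ almost everywhere, and so
$$2t\lambda_1\lambda_2+\lambda_4\big(\lambda_1+\lambda_2-C_1(\lambda_3+\lambda_4)\big)\le C_1\lambda_5 .\tag{17}$$

If $\delta$ is small and $n$ is large, (16) shows that on at least half of $S$
$$\lambda_1,\lambda_2\ge\frac14,\qquad C_1(\lambda_3+\lambda_4)\le\frac12 .$$
There (17) gives $t\le8C_1\lambda_5$. Integrating and using (16), we get $tR^{-p}\le CR^{-q}$. This means $h_n\le Ch_n^2$, which is false for large $n$. □

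Either example shows that $\inf_{h>0}\omega(h)>0$ when $m\ge2$ and $q>p+1$. Since $\omega$ is bounded, this completes the proof of the formula in the Introduction. We conclude with its qualitative counterpart.

**Theorem 4.4.** *Let $d\ge2$, $1<p<\infty$ and $0\le q<\infty$. Consider all $f,f_n\in\mathcal I_q$ with $H(f_n,f)\to0$, and their functionals on $W_0^{1,p}(\Omega;\mathbb R^m)$. The following are equivalent:*

(i) *$m=1$ or $q\le p+1$;*

(ii) *one always has $F=\tau_{aw}-\lim F_n$;*

(iii) *one has $F=\tau_{aw}-\lim F_n$ whenever $f,f_n$ are autonomous;*

(iv) *whenever $F$ is well-posed and the $F_n$ are equicoercive, $\inf F_n\to\inf F$;*

(v) *whenever $F$ is well-posed and the $F_n$ are equicoercive, every asymptotically minimizing sequence converges to the minimizer of $F$.*

**Proof.** By Theorem 3.4, (i) implies (ii). Clearly (ii) implies (iii), and it implies (iv) and (v) by Theorem 2.2.

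Suppose that (i) fails. Example 4.3 shows that (iii) fails. Now take the integrands of Example 4.2 with $h=1/n$. Part 3 of that example contradicts (iv). Moreover $\inf F_{1/n}\le F_{1/n}(0)\le|\Omega|$. By part 2, with $M=|\Omega|+1$, every asymptotically minimizing sequence eventually stays outside a fixed ball about $u$. So (v) fails too. □
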